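# The Doubly Exponential Price of Time Dilation

Claude

*Autonomous unpublished manuscript*

## Abstract

Per-decision discounting measures an agent's horizon in decisions, so it makes an agent far-sighted only if few decisions suffice. We determine how far reusable options can reduce their number. In a deterministic Markov Decision Process, a hierarchy of polynomial size reduces a horizon of $H$ steps to planning depth $O(\log H)$. We show that one coin flip per step removes almost all of this benefit. For every integer $m\ge\max\{8,2\log_2 H\}$, we give an environment with $2^{O(m)}$ states in which constant accuracy at depth below $H/m$ requires more than $2^{2^{m/2}}$ options at some decision. The bound allows any number of levels, any discounts, unlimited preprocessing of the dynamics, and terminations optimized for each task. Enumerating all policies of $O(m)$ steps matches it, up to the constant in the top exponent.

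## 1. Introduction

The cost of planning grows with the horizon, and options are the standard remedy (Sutton et al., 1999). Harutyunyan et al. (2019) observed that classical options leave the horizon tied to the primitive discount. They proposed *time dilation*, in which discounting is applied at each decision, and showed on a growing gridworld that a fixed per-decision discount keeps the agent far-sighted at every size. They called this *horizon invariance*, and suggested option discovery and transfer as its applications.

Both applications depend on a question that the discount cannot settle. Given an environment, is there a reasonable collection of reusable options with which its tasks take only a few decisions? A single level of options may not be enough, but the usual hope is that levels compound, so that $\ell$ levels of $k$ decisions cover $k^\ell$ steps. In deterministic environments this hope is justified. We prove that in stochastic ones it fails. Our contributions are the following.

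- We formalize planning with task-independent option models. The model contains time-dilated value iteration, multi-level hierarchies and task-specific terminations.
- We prove that dilating time by a factor $m\ge 2\log_2H$ costs $2^{2^{\Theta(m)}}$ options in an environment with two outcomes per action. In particular, some MDP of size polynomial in $H$ requires depth $\Omega(H/\log H)$ even with $2^{|\mathcal S|^{c}}$ options per decision, for a constant $c>0$. The bound is unconditional.
- We extend the bound to networks with arbitrary nonnegative weights and monotone activations, which include soft and risk-sensitive backups.

Section 2 fixes notation and Section 3 explains why randomness matters. Sections 4 and 5 define the planners and the environment. Section 6 establishes the tradeoff, and Section 7 applies it to horizon invariance. Proofs are collected in the appendix.

## 2. Background

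We consider a finite MDP with states $\mathcal S$, at most $|\mathcal A|$ actions per state, and a start state $s_0$. Every trajectory reaches an absorbing, reward-free state $\bot$ within $H+1$ steps, where $H\ge2$. The dynamics are fixed and known.

A *task* $r$ assigns a reward $r(e)\in[-1,0]$ to each state-action pair $e$ outside $\bot$. Performance is measured with a discount $\gamma\in[1-1/H,1]$, so that $\gamma^H\ge1/4$. We write $v^*(r)$ for the optimal value of $s_0$.

An option $o$ has an internal policy, which may be randomized and may depend on the history since the option began. It also has a family $\mathcal T^o$ of permitted termination times $\tau\ge1$. A single rule gives the usual notion of an option. Permitting all stopping times lets the agent discover the best termination for each task.

With time dilation, the option carries a reward discount $\gamma_r^o$, a transition discount $\gamma_p^o$ and a per-decision discount $\gamma_d^o$, all in $[0,1]$. The agent solves

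$$
v(s)=\max_{o}\max_{\tau\in\mathcal T^o}\ \mathbb E\Big[\sum_{t<\tau}(\gamma_r^o)^t R_{t+1}+\gamma_d^o(s,S_\tau)\,(\gamma_p^o)^\tau\,v(S_\tau)\ \Big|\ S_0=s,\ o\Big], \tag{1}
$$

with $v(\bot)=0$, and acts greedily. If $\gamma_d^o\le1-1/K$ throughout, we call $K$ the *decision horizon*. Each sweep of Eq. (1) then contracts by $1-1/K$, however long the options last.

## 3. Motivation

Suppose the dynamics are deterministic, and let $W_t(s,s')$ be the best return of a $t$-step path from $s$ to $s'$. Then

$$
W_{2t}(s,s'')=\max_{s'}\big[W_t(s,s')+\gamma^tW_t(s',s'')\big]. \tag{2}
$$

Each level picks a subgoal and doubles the timescale. The behavior inside an option changes with the task, but its outcome does not, so one hierarchy serves all tasks.

In a stochastic environment, the midpoint of a plan is a distribution over states, and there are far too many distributions to list. This rules out the direct analogue of Eq. (2), but many alternatives remain. One might sample a few midpoints, use approximate models, correct their bias with discounts, or interrupt an option when it goes astray. To exclude all of these at once we need a general model of a hierarchy.

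## 4. Hierarchies with Time Dilation

**Definition 1.** A *planner* is a finite acyclic circuit that maps a task $r$ to a number $G(r)$. Its leaves are rewards $r(e)$ and real constants. It has two kinds of gates.

1. A *decision* computes $\max_i g_i$ over at most $N$ earlier gates or leaves.
2. A *backup* computes
$$\max_{\tau\in\mathcal T}\ \sum_{\omega\in\Omega}p_\omega\,g_{\omega,\tau(\omega)},$$
where $\Omega$ is any finite set, $p_\omega\ge0$, the $g_{\omega,t}$ are earlier gates or leaves, and $\mathcal T$ is any nonempty family of maps $\Omega\to\{1,\dots,T\}$.

We call $N$ the *width* and $T$ the *duration*. The *depth* $D$ is the largest number of gates on a path.

The *span* $\lambda$ is $1$ for a reward and $0$ for a constant. It is $\max_i\lambda(g_i)$ for a decision and $\sum_\omega p_\omega\max_t\lambda(g_{\omega,t})$ for a backup.

In a backup, $\omega$ is a trajectory of an option and $g_{\omega,t}$ is the return from terminating it at step $t$. With $T=1$ a backup is a nonnegative linear combination, such as a reward or transition model. The span counts how many primitive rewards a gate adds up. By induction on the circuit,

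$$|g(r)-g(r')|\le\lambda(g)\quad\text{for all tasks } r,r'. \tag{3}$$

The circuit may depend on the dynamics in any way. Neither the total number of gates nor $|\Omega|$ is restricted, and the models need not be accurate.

One sweep of Eq. (1) has depth three: form each return, back it up, and choose an option. In a multi-level hierarchy, each level performs such sweeps over its own abstract states, for example state-subgoal pairs, and uses values from lower levels as rewards. Hence $\ell$ levels of $k$ sweeps have depth at most $3\ell k$. Optimizing a termination rule is charged as a single gate, although it is itself a long-horizon problem.

Two elementary constructions serve as benchmarks.

**Proposition 1.** *The following planners compute $v^*$ exactly, with $T=1$ and span at most $2(H+1)$.*

*(i) For a deterministic MDP, there is one of polynomial size, width $\max\{|\mathcal S|,|\mathcal A|\}$ and depth $2\lceil\log_2(H+1)\rceil+2$.*

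*(ii) If each action has at most two outcomes, then for every $L\ge1$ there is one of width $|\mathcal A|^{2^L}$ and depth $2\lceil (H+1)/L\rceil$.*

See Appendix A for the proof. The second planner makes every $L$-step policy an option. We will show that nothing substantially better exists.

## 5. An Environment that Resists Abstraction

Fix an integer $m\ge\max\{8,2\log_2H\}$, and put $w=2^m$ and $q=w^{19}$. Thus $w\ge256$ and $H\le\sqrt w$.

Let $V=\{1,\dots,H\}\times\{0,1\}^m$ be a set of *nodes*, whose first coordinate is the *layer*. The *root* is $(1,0^m)$. A node $u=(i,b_1\cdots b_m)$ with $i<H$ has two children,
$$u_b=(i+1,\ b_2\cdots b_m b),\qquad b\in\{0,1\}.$$
A node therefore records the time and the last $m$ coin flips.

The MDP $\mathcal M_{H,m}$ has states $s_0$, $\bot$, and all pairs $(u,a)$ of a node and a *label* $a\in[q]$.

- At $s_0$, the agent either *quits* and moves to $\bot$, or picks a label $a$ and moves to $(\text{root},a)$.
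- At $(u,a)$ before the last layer, it picks labels $(a_0,a_1)$. A fair bit $b$ is then drawn, and the next state is $(u_b,a_b)$.
- In the last layer, a single action leads to $\bot$.

There are at most $w^{21}$ states and $w^{38}$ actions per state. Every state-action pair other than quitting *names* labels for one or three nodes: the root, a node and its two children, or a last-layer node.

We use two families of tasks. In both, quitting has reward $-1/8$. Every other pair either has reward $0$ or is a *hazard*, with reward $-1$.

**Safe tasks.** For a labeling $x\in[q]^V$, the hazards of $r_x$ are the pairs that name some label in disagreement with $x$.

**Unsafe tasks.** Let $y:V\times[q]\to\{0,\dots,2w-1\}$ give each state a *height*. If a pair names label $a$ for node $u$, write $z_u=y(u,a)$. The pair is a hazard of $r_y$ when it violates the corresponding constraint among

$$
z_{\rm root}\le \frac w4,\qquad z_u\ge\frac{z_{u_0}+z_{u_1}}2,\qquad z_u\ge w\ \text{ in the last layer}. \tag{4}
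$$

**Lemma 1.** *For all $x$ and $y$, $v^*(r_x)=0$ and $v^*(r_y)=-1/8$. In $r_y$, every policy that does not quit has value at most $-3/16$.*

The proof is a supermartingale argument (Appendix B). The agent must decide whether to enter or quit, and the answer depends on the whole horizon.

We say that a planner *separates* if $G(r_x)-G(r_y)>1/64$ for all $x$ and $y$. Any planner that estimates $v^*$ within $1/20$ separates.

## 6. The Width-Depth Tradeoff

We will walk from the output of a shallow planner to one of its leaves, keeping sets of safe and unsafe tasks that the current gate distinguishes. Each gate forces us to fix the labels of a few nodes, and we then choose heights for those nodes. The leaf can distinguish the remaining tasks only if these heights violate Eq. (4). We therefore need two facts: violations can be avoided for many rounds, and the heights we want are available.

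### 6.1. Depth

**Lemma 2.** *Suppose $km<H$. Disjoint sets $I_1,\dots,I_k\subseteq V$ of total size at most $w/4$ are presented one at a time, each possibly depending on earlier answers. One can assign heights in $\{0,\dots,w\}$ to each set on arrival so that every constraint in Eq. (4) whose nodes have all been assigned holds.*

The proof is in Appendix C. A node at least $m$ layers ahead is visited with probability only $1/w$. It can therefore be given full height in exchange for lowering the others by one unit. Each round commits us to just $m$ more layers.

### 6.2. Width

Let $F\subseteq V$ be the set of nodes fixed so far. Probabilities over finite sets are uniform. A nonempty $X\subseteq[q]^V$ is *$\sigma$-spread* if
$$\Pr_{x\in X}[x_J=a]\le\sigma^{-|J|}\quad\text{for all } J\subseteq V\setminus F \text{ and } a\in[q]^J.$$
The *density* of a set $Y$ of height functions is the fraction of all height functions that it contains. A labeling $x$ is *$Y$-balanced* if, for $y\in Y$, the vector $(y(u,x_u))_{u\notin F}$ takes every possible value with probability at least $\frac12(2w)^{-|V\setminus F|}$.

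**Lemma 3.** *If $X$ is $w^{10}$-spread and $Y$ has density at least $e^{-w^2}$, then at least half of $X$ is $Y$-balanced.*

This is a version of the uniformity lemmas used in query-to-communication lifting (Göös et al., 2017; Garg et al., 2018). Appendix D gives a direct proof.

### 6.3. The Tradeoff

**Assumption 6.1.** *The duration and the span of the planner are at most $w$.*

Since $w\ge H^2$, this is mild. The planners obtained from Eq. (1) have duration and span at most $H+1$. Combining the lemmas gives our main result.

**Theorem 1.** *Under Assumption 6.1, every planner that separates the tasks of $\mathcal M_{H,m}$ satisfies*
$$D\ge\frac Hm\qquad\text{or}\qquad N>2^{2^{m/2}}.$$

The proof is in Appendix E. For the smallest permitted $m$, the MDP has size polynomial in $H$. The depth is then $\Omega(H/\log H)$ unless some decision offers more than $2^{|\mathcal S|^{1/42}}$ options.

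The obstruction is not specific to hard maxima or moderate weights. A *monotone network* has the same leaves as a planner. Its gates are maxima, minima, and functions
$$\psi\Big(\sum_i\phi_i(g_i)\Big),$$
where $\psi$ and the $\phi_i$ are arbitrary nondecreasing real functions. These include log-sum-exp backups, exponential-utility backups, and neurons with nonnegative weights and monotone activations.

**Theorem 2.** *Let $G$ be a monotone network whose gates have at most $2^{2^{m/2}}$ inputs. If $G(r_x)>G(r_y)$ for all $x$ and $y$, then its depth is at least $H/(2m)$.*

This theorem needs no margin and no bound on the weights (Appendix F).

## 7. Horizon Invariance

Theorem 1 and Proposition 1 together determine the price of time dilation.

**Corollary 1.** *Suppose also that $m\le H/4$. Among planners for $\mathcal M_{H,m}$ that satisfy Assumption 6.1, have error at most $1/20$ and have depth below $H/m$, the least width lies between $2^{2^{m/2}}$ and $2^{2^{10m}}$.*

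Theorem 1 also limits the benefit of stacking levels. Under its assumption, an accurate hierarchy of width at most $2^{2^{m/2}}$, with $\ell$ levels of $k$ sweeps, must satisfy
$$H\le 3m\,\ell k .$$
Up to the factor $3m$, the horizons of the levels add. In Eq. (2) they multiply.

Finally, time-dilated values are biased by design, and one may ask only that they yield a good *policy*. This does not avoid the bound.

**Corollary 2.** *Fix at most $2^{2^{m/2}}$ options for $\mathcal M_{H,m}$, with any permitted terminations and any discounts of decision horizon $K$. If in every task some greedy policy for Eq. (1) is within $1/100$ of optimal, then*
$$\big\lceil K\ln(25(H+1))\big\rceil\ \ge\ \frac H{3m}.$$

Both corollaries are proved in Appendix G. In the environment of polynomial size, the second gives $K=\Omega(H/\log^2H)$. The per-decision discount must then approach one nearly as fast as the primitive discount it was meant to replace.

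## 8. Related Work

Time dilation and horizon invariance are due to Harutyunyan et al. (2019). The doubling in Eq. (2) is classical, and underlies the subgoal trees of Jurgenson et al. (2020). Hauskrecht et al. (1998) and Parr (1998) build reusable sets of policies for regions of an MDP. Jinnai et al. (2019) prove that *finding* options that minimize planning time is NP-hard. Our result is that useful reusable options need not exist.

Papadimitriou & Tsitsiklis (1987) show that solving MDPs is P-complete, while deterministic MDPs can be solved quickly in parallel. This anticipates our separation, but as a lower bound it is conditional on $\mathrm P\ne\mathrm{NC}$ and says nothing about exponentially many options.

The closest technical work is in monotone circuit complexity. The top-down walk comes from Karchmer & Wigderson (1990). Hiding values behind labels comes from Raz & McKenzie (1999), whose generation problem inspired our environment. Restoring spreadness by fixing a maximal set is due to Göös et al. (2016; 2017). Bonet et al. (2000) extend the Raz–McKenzie bound to real-valued gates of bounded fan-in. De Rezende et al. (2016) make lifting sensitive to the number of rounds, and obtain exponential size bounds for shallow AND/OR circuits.

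These results do not give ours. Reading the AND gates of the generation problem as coin flips leaves a value gap that is exponentially small in $H$. The heights of Lemma 2 make the gap constant. Also, splitting a wide gate into binary gates loses a factor $\log N$ in depth, whereas Theorem 1 loses only $O(\log H+\log\log N)$. We therefore treat backups and weighted sums directly.

Yao (1989) and Håstad & Goldmann (1991) prove depth hierarchies for monotone threshold circuits, and our treatment of sums builds on their averaging idea. Aiello et al. (1990) separate numbers of rounds in games against chance. These constructions are trees, whose size is exponential in their depth. We know of no earlier bound like Theorem 2 at depths polynomial in the input size.

## 9. Discussion

We have shown that, in the worst case, reusable temporal abstraction shortens a stochastic planning problem no more efficiently than enumerating policies. Horizon invariance must therefore come from structure in the environment or the tasks. Options with a single outcome, like the hallway options for which Harutyunyan et al. observe reduced variance, are one such structure.

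The result has three limits. First, it does not address dilation by factors below $2\log_2H$. Second, the accuracy is an absolute constant. This suits our tasks, whose optimal values lie in $[-1/8,0]$, but we prove nothing for errors of order $H$. Third, the planner may choose among option models for each task, but may not build new transition models from a task-dependent policy, as Silver & Ciosek (2012) do. Such computations need not be monotone in the reward. Excluding every polynomial-size method of polylogarithmic depth would separate P from NC.

## A. Proof of Proposition 1

(i) Define $W_t(s,s')$ only for pairs joined by a $t$-step path, a condition that does not depend on the task. Computing $W_1$ takes one decision. Each doubling in Eq. (2) takes one linear backup and one decision. At the first power of two $t\ge H+1$ we have $v^*=W_t(s_0,\bot)$. The span is at most $t\le2(H+1)$.

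(ii) A deterministic $L$-step policy from a given state chooses actions at fewer than $2^L$ histories, so there are at most $|\mathcal A|^{2^L}$ such policies. The value of each is a nonnegative combination of rewards and of values $L$ steps later. One backup and one decision therefore perform $L$ steps of value iteration. Starting from zero, $\lceil(H+1)/L\rceil$ repetitions give $v^*$. By induction, the span at a state is at most the largest number of steps from it to $\bot$. ∎

## B. Proof of Lemma 1

In $r_x$, always naming the labels of $x$ earns $0$, which is optimal.

In $r_y$, consider a policy that does not quit. Let $Z_i$ be the height of its state in layer $i$ if it has met no hazard before arriving there, and $0$ otherwise. The first constraint in Eq. (4) gives $Z_1\le w/4$. The second makes $(Z_i)$ a nonnegative supermartingale. By the third, avoiding all hazards requires $Z_H\ge w$, which has probability at most $1/4$ by Markov's inequality.

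The value of the policy is thus at most $-\frac34\gamma^H\le-\frac3{16}$, and quitting is optimal. ∎

## C. Proof of Lemma 2

Let $h_{u'}(u)$ be $w$ times the probability that the random walk from node $u$ visits node $u'$. If $u'$ lies $d$ layers after $u$, this probability is $0$ for $d<0$, is $0$ or $2^{-d}$ for $0\le d<m$, and is $1/w$ for $d\ge m$. Consequently:

- $h_{u'}$ is a nonnegative integer function with $h_{u'}(u')=w$;
- $h_{u'}(u)=1$ whenever $d\ge m$;
- $h_{u'}$ is *superharmonic*, meaning that its value at a node is at least its average over the two children.

Put $Q_0=\emptyset$. When $I_j$ arrives, let $Q_j$ consist of $Q_{j-1}$ and the nodes of $I_j$ in layers beyond $jm$. Define
$$f_j(u)=\frac w4+\sum_{u'\in Q_j}\big(h_{u'}(u)-1\big),$$
and assign $z_u=\min\{w,f_j(u)\}$ to each $u\in I_j$. Since $|Q_j|\le w/4$, the function $f_j$ is a nonnegative superharmonic integer function, and $f_j\ge w$ on $Q_j$.

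Nodes added in round $j$ lie in layers $jm+1$ and beyond. Hence
$$f_j=f_{j-1}\quad\text{on layers up to }(j-1)m+1. \tag{5}$$

Take $u\in I_j$ and $j'\ge j$. If $u$ lies in a layer up to $jm$, then $f_{j'}(u)=f_j(u)$ by Eq. (5). Otherwise $u\in Q_j\subseteq Q_{j'}$, and both values are at least $w$. So after any round $j'$, all assigned heights agree with the single function $\min\{w,f_{j'}\}$.

This function is superharmonic, as a minimum of superharmonic functions. It equals $w/4$ at the root by Eq. (5). Finally, every assigned node of the last layer belongs to $Q_{j'}$, because $H>km$, and so has height $w$. ∎

## D. Proof of Lemma 3

We use the hypercontractive inequality (O'Donnell, 2014, Theorem 9.21): if $Z$ is a polynomial of degree at most $k$ in independent uniform signs and $p\ge2$, then $\|Z\|_p\le(p-1)^{k/2}\|Z\|_2$.

Identify the $2w$ heights with $\mathbb F_2^{m+1}$. A nontrivial character $\chi$ of the height vectors on $V\setminus F$ consists of a nonempty $J\subseteq V\setminus F$ and a nontrivial sign-valued character $\chi_u$ for each $u\in J$. Write $k=|J|$ and
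$$\beta_\chi(x)=\mathbb E_{y\in Y}\prod_{u\in J}\chi_u\big(y(u,x_u)\big).$$
This depends only on $x_J$. Let $\epsilon(x_J)\in\{\pm1\}$ be its sign, and define
$$Z(y)=\sum_{a\in[q]^J}\Pr_{x\in X}[x_J=a]\ \epsilon(a)\prod_{u\in J}\chi_u\big(y(u,a_u)\big).$$

When $y$ is uniform over all height functions, the variables $\chi_u(y(u,a))$ are independent uniform signs. The monomials of $Z$ are distinct, so
$$\|Z\|_2^2=\sum_a\Pr_{x\in X}[x_J=a]^2\le w^{-10k}.$$
Take $p=w^2$. The density bound on $Y$ gives
$$\mathbb E_{x\in X}|\beta_\chi(x)|=\mathbb E_{y\in Y}Z(y)\le\big(\mathbb E_{y\in Y}|Z(y)|^p\big)^{1/p}\le e\,\|Z\|_p\le e\,w^{-4k}.$$

There are at most $(2w)^k$ characters for each $J$, and $|V|\le w^2$. Therefore
$$\mathbb E_{x\in X}\sum_{\chi\ne1}|\beta_\chi(x)|\le e\big((1+2w^{-3})^{w^2}-1\big)\le e\,(e^{2/w}-1)<\tfrac14 .$$
By Markov's inequality, the sum is at most $1/2$ for at least half of $X$. By Fourier inversion, each such $x$ is $Y$-balanced. ∎

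## E. Proof of Theorem 1

Suppose that $Dm<H$ and $N\le2^{\sqrt w}$. Write $g(x)$ for $g(r_x)$ and $g(y)$ for $g(r_y)$. Set
$$\delta=w^{-3},\qquad \Delta_j=\frac1{64w}-3j\delta,\qquad C=2Nw^8 .$$
Since $D\le w$ and $w\ge256$, we have $\Delta_j\ge\delta$ for all $j\le D$.

After $j$ steps we hold a gate or leaf $g$, a set $F$ whose heights $z$ were assigned in $j$ rounds of Lemma 2, and sets $X,Y$ such that:

**(a)** all $x\in X$ agree on $F$, and $y(u,x_u)=z_u$ for all $u\in F$, $x\in X$ and $y\in Y$;

**(b)** $X$ is $w^{18}$-spread;

**(c)** $g(x)-g(y)>\Delta_j\lambda(g)$ on $X\times Y$;

**(d)** $|X|\ge q^{|V|}C^{-j}w^{-18|F|}$, and $Y$ has density at least $(2w^4)^{-j}(2w)^{-|F|}$.

These hold initially with $g=G$, $F=\emptyset$, and all labelings and height functions, because $G$ separates and $\lambda(G)\le w$.

**The budgets.** As $X$ is constant on $F$, we have $|X|\le q^{|V|-|F|}$. With $q=w^{19}$, the first part of (d) gives $w^{|F|}\le C^j$. Since $j<\sqrt w/m$ and $m\ge8$,
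$$|F|\le\frac{\sqrt w\,(1+\sqrt w+8m)}{m^2}\le\frac w4. \tag{6}$$
Every set of height functions to which we apply Lemma 3 thus has density at least $(2w^4)^{-w}(2w)^{-w/4}\ge e^{-w^2}$.

If $g$ is a gate, we first find an input $g'$ of $g$ and sets $X'\subseteq X$, $Y'\subseteq Y$ such that:

- $|X'|\ge|X|/C$ and $|Y'|\ge|Y|/w^4$;
- every $x\in X'$ is $Y'$-balanced;
- $g'(x)-g'(y)>\Delta_{j+1}\lambda(g')$ on $X'\times Y'$.

**Decisions.** Put $Y'=Y$. By Lemma 3, at least half of $X$ is $Y$-balanced. Some input $g'$ attains the maximum on at least a $1/N$ fraction of these labelings, which we take as $X'$. Then $g'(x)=g(x)$ on $X'$, while $g'(y)\le g(y)$ and $\lambda(g')\le\lambda(g)$. The three requirements follow.

**Backups.** Let $\tau_x$ be a maximizing rule for $r_x$. Put $\lambda_\omega=\max_t\lambda(g_{\omega,t})$ and
$$d_\omega(x,y)=g_{\omega,\tau_x(\omega)}(x)-g_{\omega,\tau_x(\omega)}(y).$$
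The rule $\tau_x$ is also available in $r_y$, so (c) gives
$$\sum_\omega p_\omega d_\omega(x,y)\ge g(x)-g(y)>\Delta_j\sum_\omega p_\omega\lambda_\omega .$$
Averaging over $X\times Y$, we find an $\omega$ with $\mathbb E\,d_\omega>\Delta_j\lambda_\omega$.

Partition $X$ into the classes $X_t=\{x:\tau_x(\omega)=t\}$. By Eq. (3), $d_\omega\le\lambda_\omega$, so classes of relative size below $\delta/T$ contribute at most $\delta\lambda_\omega$ to this expectation. Since $\Delta_j\ge\delta$, some class $X_t$ of relative size at least $\delta/T$ satisfies, for $g'=g_{\omega,t}$,
$$\mathbb E_{X_t}\,g'-\mathbb E_Y\,g'>(\Delta_j-\delta)\lambda_\omega\ge(\Delta_j-\delta)\lambda(g').$$
In particular $g'$ is not constant, so $\lambda(g')>0$.

By Eq. (3), the values of $g'$ lie in an interval of length $\lambda(g')$. Apply Markov's inequality to the distance from each end of this interval. It shows that the sets
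$$\tilde X=\{x\in X_t: g'(x)\ge\mathbb E_{X_t}g'-\delta\lambda(g')\},\qquad Y'=\{y\in Y: g'(y)\le\mathbb E_Yg'+\delta\lambda(g')\}$$
contain at least a fraction $\delta/(1+\delta)\ge\delta/2$ of $X_t$ and of $Y$ respectively. On $\tilde X\times Y'$ we have $g'(x)-g'(y)>(\Delta_j-3\delta)\lambda(g')$.

Moreover $|Y'|/|Y|\ge w^{-4}$ and $|\tilde X|/|X|\ge\delta^2/(2T)\ge w^{-8}$. By (b), $\tilde X$ is $w^{10}$-spread. Let $X'$ consist of its $Y'$-balanced members, which make up at least half of it by Lemma 3.

**Restoring the spread.** In either case, choose a maximal $I\subseteq V\setminus F$ for which some $a\in[q]^I$ satisfies
$$\Pr_{x\in X'}[x_I=a]\ge w^{-18|I|}.$$
The empty set qualifies, so such an $I$ exists. Replace $F$ by $F\cup I$, and $X$ by $\{x\in X':x_I=a\}$. Maximality gives (b). The first part of (d) holds by construction, and hence so does Eq. (6).

We may therefore present $I$ as the next set in Lemma 2 and obtain heights $z_I$. Replace $Y$ by
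$$\{y\in Y':y(u,a_u)=z_u\text{ for all }u\in I\}.$$
Since $a$ extends to a $Y'$-balanced labeling, this keeps at least a fraction $\frac12(2w)^{-|I|}$ of $Y'$. Now (a)–(d) hold for $g'$ and $j+1$.

**The leaf.** After at most $D$ steps, $g$ is a leaf. By (c) it is neither a constant nor the reward for quitting. It is therefore the reward of a pair $e$ with $r_x(e)=0$ and $r_y(e)=-1$ throughout $X\times Y$.

Every $x\in X$ agrees with the labels that $e$ names, so (b) forces the nodes of $e$ to lie in $F$. As $e$ is a hazard of $r_y$, (a) shows that their assigned heights violate Eq. (4). This contradicts Lemma 2. ∎

## F. Proof of Theorem 2

Let $N=2^{\sqrt w}$, and suppose the depth $D$ satisfies $2Dm<H$. We follow Appendix E, using two rounds of Lemma 2 for each gate. We keep (a) and (b), and replace the other invariants by:

**(c′)** $g(x)>g(y)$ on $X\times Y$;

**(d′)** $|X|\ge q^{|V|}(8N)^{-j}w^{-18|F|}$, and $Y$ has density at least $(16N)^{-j}(2w)^{-|F|}$.

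Since $8N\le C$, Eq. (6) still gives $|F|\le w/4$. All densities are at least $(16N)^{-\sqrt w}(2w)^{-w/4}\ge e^{-w^2}$.

**Reduction to a sum.** For each kind of gate, (c′) provides functions $f_i=\phi_i(g_i)$, with $\phi_i$ nondecreasing, such that
$$\sum_if_i(x)>\sum_if_i(y)\quad\text{on }X\times Y.$$
For a gate with an outer function $\psi$, this follows because $\psi$ is nondecreasing. For a maximum or a minimum, take $f_i=\mathbf 1\{g_i>\max_{y\in Y}g(y)\}$.

**Trimming.** Put $\eta=1/(2N)$. Let $b_i$ be the least number with $\Pr_Y[f_i\le b_i]\ge\eta$. By a union bound,
$$Y_1=\{y\in Y:f_i(y)\ge b_i\text{ for all }i\}$$
contains at least half of $Y$. Let $X_1$ consist of the $Y_1$-balanced members of $X$, which make up at least half of it. Let $c_i$ be the largest number with $\Pr_{X_1}[f_i\ge c_i]\ge\eta$. In the same way,
$$X_2=\{x\in X_1:f_i(x)\le c_i\text{ for all }i\}$$
contains at least half of $X_1$.

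**Choosing an input.** Some $i$ has $\mathbb E_{X_2}f_i>\mathbb E_{Y_1}f_i$. Writing the expectations as integrals of tail probabilities, we find a $\theta$ with
$$\Pr_{X_2}[f_i>\theta]>\Pr_{Y_1}[f_i>\theta].$$
The left side is positive, so $c_i>\theta$. The right side is below one, so $b_i\le\theta$. Define
$$A=\{x\in X_1:f_i(x)>\theta\},\qquad B=\{y\in Y:f_i(y)\le\theta\},\qquad\alpha=|A|/|X|.$$
Then $g_i(x)>g_i(y)$ on $A\times B$, and
$$\alpha\ge\frac1{4N},\qquad \frac{|B|}{|Y|}\ge\frac1{2N},\qquad\Pr_{Y_1}[f_i>\theta]<4\alpha. \tag{7}$$

**First round.** Choose a maximal $I\subseteq V\setminus F$ with $\Pr_A[x_I=a]\ge w^{-10|I|}$ for some $a$. By (b), this probability is at most $w^{-18|I|}/\alpha$, so $\alpha\le w^{-8|I|}$.

Add $I$ to $F$ and let $A'=\{x\in A:x_I=a\}$. This set is $w^{10}$-spread by maximality, and satisfies the size bound in (d′) for $j+1$. We can thus obtain $z_I$ from Lemma 2. Let $B'$ consist of those $y\in B$ with $y(u,a_u)=z_u$ for all $u\in I$.

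If $I$ is empty, then $B'=B$. Otherwise, since $A\subseteq X_1$, the required heights occur on at least a fraction $\frac12(2w)^{-|I|}$ of $Y_1$. By Eq. (7), the fraction of $Y_1$ outside $B$ is less than $4w^{-8|I|}\le\frac14(2w)^{-|I|}$. In both cases,
$$\frac{|B'|}{|Y|}\ge\frac{(2w)^{-|I|}}{8N}.$$

**Second round.** Keep the $B'$-balanced members of $A'$, which make up at least half of it by Lemma 3. Then restore the spread exactly as in Appendix E. Apart from the factors for newly fixed nodes, this costs a factor of two on each side. The invariants now hold for $g_i$ and $j+1$.

At a leaf we reach the same contradiction as before. ∎

## G. Proofs of the Corollaries

**Corollary 1.** The lower bound is Theorem 1. For the upper bound, apply Proposition 1(ii) with $L=8m$. Since $m\le H/4$, the depth is less than
$$\frac{H+1}{4m}+2\le\frac Hm.$$
The width is at most $2^{38m\cdot2^{8m}}\le2^{2^{10m}}$, and Assumption 6.1 holds. ∎

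**Corollary 2.** Let $v$ solve Eq. (1). Then $v(s_0)$ is the expected sum of the rewards of a greedy policy, each multiplied by a weight in $[0,1]$. The first reward has weight one.

In $r_x$, the near-optimal greedy policy has true value at least $-0.01$. Since $\gamma^H\ge1/4$ and rewards are nonpositive, its expected undiscounted return is at least $-0.04$. Hence $v(s_0)\ge-0.04$.

In $r_y$, suppose the near-optimal greedy policy quits with probability $p$. By Lemma 1 its loss is at least $(1-p)/16$, so $p\ge0.84$. Hence $v(s_0)\le-p/8\le-0.105$.

Run $k=\lceil K\ln(25(H+1))\rceil$ sweeps of Eq. (1) from zero. Monotonicity and contraction give
$$v\le v_k\le v+(1-1/K)^k(H+1)\le v+0.04 .$$
Thus $v_k(s_0)$ is larger on every safe task than on every unsafe task by at least $0.025>1/64$.

The map $r\mapsto v_k(s_0)$ is a planner of depth at most $3k$, whose width is at most the number of options. Its duration is at most $H+1$. Its span is also at most $H+1$, since by induction the span at a state is at most the number of steps remaining. Theorem 1 gives $3k\ge H/m$. ∎
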